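# When Adaptive Entropy Misleads Policy Optimization: A Golden-Ratio Threshold for Switching Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy bonuses can steer reinforcement learning away from high-return policies. To counter this, Zhang, Chang and Gao (2025) introduced SAC-AdaEnt, which trains one critic with entropy and one without, and chooses between them state by state. We determine the worst case of this remedy for finitely many states, exact critics and exact Boltzmann policy updates.

Let $c$ be the one-step cost of entropy and $\gamma$ the discount factor. Either critic alone loses at most $c/(1-\gamma)$. With switching, the optimal bound is $c/(1-\gamma-\gamma^2)$ when $\gamma<(\sqrt5-1)/2$, and otherwise no multiple of $c$ is a bound. Strictly above this threshold, for each small temperature $\alpha$ we build an MDP with action space $[0,1]$ and rewards in $[-1,1]$ on which either critic alone loses $O(\alpha)$ and SAC-AdaEnt loses a constant. With $N$ actions, its worst-case loss is asymptotic to $\alpha\log N/(2(1-\gamma)^2)$ as $\gamma\to1$. For finite action sets, we also characterize the shift-invariant local rules for combining the critics whose loss stays linear in the horizon.

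## 1. Introduction

Maximum entropy (MaxEnt) methods such as Soft Actor-Critic (SAC) reward a policy for being random (Ziebart et al., 2008; Haarnoja et al., 2018). Zhang et al. (2025) showed that this can misdirect learning at convergence. By inserting states with suitably sized action intervals, they make the MaxEnt policy prefer failure.

They also tested a natural remedy. SAC-AdaEnt keeps a *soft* critic, which counts future entropy, and a *plain* critic, which does not. The actor follows the soft critic where the two look similar and the plain critic elsewhere. This improved on SAC in their vehicle and quadrotor tasks. They offer it as a diagnostic and a direction for better algorithms, and they identify the cost of comparing the critics as the obstacle to scaling it.

We show that there is a second obstacle, which remains even when both critics are exact. Switching between the critics can be much worse than committing to either one. The table summarizes the losses, with $\gamma_c=(\sqrt5-1)/2\approx0.618$.

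| Setting | Either critic alone | SAC-AdaEnt, worst case |
|---|---|---|
| One-step entropy cost $c$, and $\gamma<\gamma_c$ | at most $c/(1-\gamma)$ | $c/(1-\gamma-\gamma^2)$, with optimal constant |
| $\gamma>\gamma_c$, actions $[0,1]$, rewards in $[-1,1]$, a small constant fraction of actions optimal, $\alpha\to0$ | $O(\alpha)$ | $\Theta(1)$ |
| $N$ actions, $\gamma\to1$ | at most $\alpha\log N/(1-\gamma)$ | $\sim\alpha\log N/(2(1-\gamma)^2)$ |

The cause is that the critics put different prices on future entropy. A soft state gives up return to obtain entropy. An earlier plain state gives that entropy away for almost nothing, and a still earlier soft state pays for it again. With continuous actions, each loss of return also makes the next plain state concentrate more sharply, which raises the next payment. The geometric series $1+\gamma+\gamma^2+\cdots$ then becomes the Fibonacci series $1+\gamma+2\gamma^2+3\gamma^3+5\gamma^4+\cdots$.

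Changing the similarity test helps only in a limited way. Consider shift-invariant local switching rules on a finite set of at least three actions. We prove that the loss is linear in the horizon exactly when the rule always stays within bounded regret of one fixed critic.

These are worst-case results for an idealized algorithm, and the hard MDPs depend on $\alpha$. They do not conflict with the experiments of Zhang et al., and they do not cover Gaussian actors.

Section 4 gives a toy example, Section 5 gives the general construction, and Section 6 treats other rules. The proofs are in the appendices.

## 2. Related Work

**Loss with a single critic.** With $N$ actions, the MaxEnt policy loses at most $\alpha\log N/(1-\gamma)$ (Geist et al., 2019). Müller and Cayci (2024) give sharp instance-dependent rates. The entropy-free Boltzmann backup can have several fixed points (Asadi and Littman, 2017), but it obeys the same worst-case bound (Pan et al., 2019). Pan et al. (2020) treat continuous actions. Proposition 3.1 is a version of these known bounds.

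**Changing the entropy in the critic.** Yu et al. (2022) remove entropy from the critic. Asad et al. (2025) analyze different, state-independent coefficients for the actor and the critic. Mohammadpour et al. (2024) use state-dependent temperatures within one objective. We know of no earlier loss bound, upper or lower, for the switch of Zhang et al.

**Inconsistent preferences.** The mechanism is a money pump (Davidson et al., 1955) acting on a time-inconsistent planner (Strotz, 1955). Our continue-or-exit chains borrow their shape from Rosenthal (1981) and Kleinberg and Oren (2014). Gravin et al. (2016) separate bounded from exponential costs under random present bias, and Lattimore and Hutter (2011) bound the loss from changing discounts. Those planning models concern disagreement about timing. Here the disagreement concerns entropy, which the policy itself generates, and this feedback produces the threshold. We also use potential-based shaping (Ng et al., 1999).

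## 3. Preliminaries

An MDP has a finite state space, a bounded measurable reward $r$, transitions $P$ and discount $\gamma\in(0,1)$. All states share an action space $A$, which is a compact interval or a set of $N\ge2$ elements. Write $|A|$ for its length or size, $\mu$ for its uniform probability measure, and $Pf(s,a)=\mathbb E[f(s')\mid s,a]$.

The optimal values of the unregularized problem are $V^*$ and $Q^*$. The algorithms use stationary policies with bounded densities. For such a policy $\pi$, with unregularized value $V$, put
$$\ell=V^*-V,\qquad \operatorname{Loss}(\pi)=\max_s\ell(s).$$

Fix a temperature $\alpha>0$. The *entropy debt* of $\pi$ is
$$K(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tk(s_t)\,\Big|\,s_0=s\Big],\qquad k(s)=\alpha\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu)\ge0.$$
With $h=\alpha\log|A|/(1-\gamma)$, the discounted entropy bonus is $h-K$. The two critics of $\pi$ are therefore
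$$Q_{\rm plain}=r+\gamma PV,\qquad Q_{\rm soft}=Q_{\rm plain}+\gamma(h-PK).$$

For bounded $q:A\to\mathbb R$, let $\mathcal B(q)\propto e^{q/\alpha}\mu$ be the Boltzmann distribution. The soft maximum is
$$m(q):=\alpha\log\int e^{q/\alpha}d\mu=\mathbb E_{\mathcal B(q)}q-\alpha\,\mathrm{KL}(\mathcal B(q)\|\mu).\tag{1}$$
The *one-step entropy cost* of the MDP is
$$c=\max_s\big[V^*(s)-m(Q^*(s,\cdot))\big].$$
If at least a fraction $p$ of the actions is optimal at every state, then $c\le\alpha\log(1/p)$. In particular, $c\le\alpha\log N$ with $N$ actions.

**Adaptive fixed points.** We call $\pi$ an *adaptive fixed point* if there are weights $\lambda(s)\in[0,1]$ such that
$$\pi(\cdot|s)=\mathcal B\big((1-\lambda(s))Q_{\rm plain}(s,\cdot)+\lambda(s)Q_{\rm soft}(s,\cdot)\big)\quad\text{for all }s.$$
The choice $\lambda\equiv1$ gives the MaxEnt-optimal policy. "Either critic alone" means $\lambda\equiv0$ or $\lambda\equiv1$.

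**SAC-AdaEnt.** We study the exact form of Algorithm 1 of Zhang et al., with threshold $\epsilon\in[0,1)$. Each iteration evaluates both critics of the current policy. At each state it takes a nonempty finite sample of actions and computes the cosine between the two vectors of critic values. The new policy at that state is $\mathcal B(Q_{\rm soft})$ if the cosine exceeds $\epsilon$, and $\mathcal B(Q_{\rm plain})$ otherwise.

We say that SAC-AdaEnt *converges to $\pi$* if its iterates eventually equal $\pi$, **for every initial policy and every choice of samples**. The limit is then an adaptive fixed point, and it is the only fixed point of the algorithm.

**Proposition 3.1 (One Critic).** *Given weights $w(s)\in[0,1]$, let $K_w(s)=\mathbb E[\sum_t\gamma^tw(s_t)k(s_t)\mid s_0=s]$. If $\pi=\mathcal B(Q_{\rm plain}-\gamma PK_w)$ at every state, then $\operatorname{Loss}(\pi)\le c/(1-\gamma)$. In particular, this holds for either critic alone.*

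## 4. A Toy Example

Take $\alpha=1$ and $N$ actions. Fix $R>0$ and $\delta\in(0,1/N]$, and put $b=\log\frac{1-\delta}{(N-1)\delta}\ge0$. For now we prescribe which critic each state uses. The states are built in the order $Z,Y,G_1,L_1,G_2,\dots,G_n$.

- $Z$ is absorbing and all its rewards are zero, so it has no debt.
- $Y=L_0$ is absorbing. Action 1 earns $0$ and the others earn $-R$. Its debt is close to $h$ when $R$ is large.
- The *gate* $G_i$ uses the soft critic. Action 1 earns $0$ and leads to $L_{i-1}$. The others lead to $Z$, with a reward that puts their soft value exactly $b$ above that of action 1.
- The *lure* $L_i$ uses the plain critic. Action 1 earns $0$ and leads to $G_i$. The others lead to $Y$, with a reward that puts their plain value exactly $b$ above that of action 1.

Each gate accepts a penalty to avoid the debt of $Y$. Each lure takes on that debt again for a gain of only $b$. Appendix A shows that
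$$\ell(G_n)\ \ge\ \frac{1-\gamma^{2n}}{1-\gamma^2}\,I,\qquad I:=(1-\delta)^2\gamma^2K(Y)-2b.\tag{2}$$
It also shows that when $I>0$, reward shaping makes the cosine test choose the prescribed critics.

For example, take $N=2$, $\gamma=0.99$, $\delta=0.05$, $R=10$ and $n=200$. Then $K(Y)>69.2$ and $I>55.3$. **Either critic alone loses less than 70, while SAC-AdaEnt loses more than 2700.** By Theorem 5.6, no adaptive fixed point with these values of $N$, $\gamma$ and $\alpha$ loses more than 3484.

## 5. The Entropy Pump

With finitely many actions, the debt is at most $h$. With continuous actions, a plain state can take on much more debt by concentrating on a thin set. It will do so if the remaining actions lead to a gate with a large loss.

**Definition 5.1 (Entropy Pump).** Let $\alpha=1$ and let $A$ be an interval. The state $Z=G_0=F_0$ is absorbing with zero reward. For $1\le i\le n$, choose $\eta_i\ge0$ and $g_i,u_i>0$, and add two states.

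1. The *gate* $G_i$ is labelled soft. A fraction $e^{-\eta_i}/2$ of its actions earns $0$ and leads to $F_{i-1}$. The rest earn $-g_i$ and lead to $Z$.
2. The *funnel* $F_i$ is labelled plain. A fraction $e^{-u_i}$ of its actions earns $0$ and leads to $F_{i-1}$. The rest earn $-\eta_i$ and lead to $G_{i-1}$.

In a pump, $V^*=0$ and $0<c\le\max_i\eta_i+\log2$.

**Notation.** An MDP is *layered* if its states can be ordered so that each is absorbing or moves only to earlier states. At an absorbing state, both critics equal $r(s,\cdot)$ up to a constant. A soft/plain labelling of a layered MDP therefore determines a unique policy by induction, which we call the *labelled policy*. A state is *neutral* if the two critics of this policy differ there by a constant.

The first lemma shows that debt and loss amplify each other. The second makes the cosine test reproduce the labels.

**Lemma 5.2 (Amplification).** *For $\gamma,\theta\in(0,1)$ there is $t_0\ge\log2$ with the following property. Set $g_0=D_0=0$. Suppose that for $1\le i\le n$ we have $g_i\ge g_{i-1}$, $\min(g_i,u_i)\ge t_0$ and $\eta_i\le2g_i$, and that numbers $D_i\ge0$ satisfy*
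$$g_i\le\theta(\eta_i+\gamma D_{i-1}),\qquad u_i\le\theta(\eta_i+\gamma g_{i-1}),\qquad D_i\le\theta(u_i+\gamma D_{i-1}).\tag{3}$$
*Then the labelled policy of the pump satisfies*
$$K(F_i)\ge D_i,\qquad \ell(G_i)-\ell(F_i)\ge\sqrt\theta\,g_i,\qquad \ell(G_i)\le g_i.$$

**Lemma 5.3 (Forcing the Test).** *Let $\pi$ be the labelled policy of a layered MDP. Suppose that at each non-neutral plain state, some number strictly separates all values of one critic from all values of the other. Let $W>0$ bound $|Q(s,a)-V(s)|$ for both critics and all $s,a$.*

*Then for each $\epsilon\in[0,1)$ there is a shaped reward $r'=r+\Psi-\gamma P\Psi$ for which SAC-AdaEnt converges to $\pi$. It satisfies $|r'|\le C_\epsilon W$, where $C_\epsilon$ depends only on $\epsilon$. Shaping preserves $c$, the optimal actions and the loss of every policy.*

**Theorem 5.4 (Golden-Ratio Threshold).** *Fix $\alpha>0$ and $\epsilon\in[0,1)$.*

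*(a) If $\gamma<\gamma_c$, every adaptive fixed point of every MDP satisfies*
$$\operatorname{Loss}(\pi)\le\frac{c}{1-\gamma-\gamma^2}.$$

*(b) Consider deterministic MDPs with $c>0$ and an action interval of any length, on which SAC-AdaEnt converges. The supremum of $\operatorname{Loss}/c$ over the limit policies equals $1/(1-\gamma-\gamma^2)$ if $\gamma<\gamma_c$. It is infinite if $\gamma\ge\gamma_c$.*

Zhang et al. drive MaxEnt to the worst policy by choosing action intervals freely. By Proposition 3.1, its loss is only $O(\alpha)$ when a constant fraction of a common action space is optimal. The next theorem drives their remedy close to the worst policy in that very regime.

**Theorem 5.5 (Switching Misleads Where MaxEnt Does Not).** *Fix $\gamma>\gamma_c$, $\epsilon\in[0,1)$ and $\zeta\in(0,1)$. There are $p,\kappa>0$ such that for every sufficiently small $\alpha$, some deterministic MDP has the following properties.*

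1. *It has action space $[0,1]$, rewards in $[-1,1]$ and $O(\log(1/\alpha))$ states.*
2. *At least a fraction $p$ of the actions is optimal at every state. Hence either critic alone loses at most $\alpha\log(1/p)/(1-\gamma)$.*
3. *SAC-AdaEnt converges to a policy whose return $J$ from a designated start state satisfies*
$$J^+-J\ \ge\ (1-\zeta)(J^+-J^-)\ \ge\ \kappa,$$
*where $J^+$ and $J^-$ are the best and worst returns from that state.*

For a fixed finite action set, the toy example is asymptotically the worst case.

**Theorem 5.6 (Finite Action Sets).** *With $N$ actions, every adaptive fixed point satisfies*
$$\operatorname{Loss}(\pi)\le\frac{\alpha\log N}{(1-\gamma)(1-\gamma^2)}.$$
*For fixed $N\ge2$ and $\epsilon\in[0,1)$, there are deterministic MDPs on which SAC-AdaEnt converges to a policy attaining a $1-o(1)$ fraction of this bound as $\gamma\to1$. Their rewards have size $O_{N,\epsilon}(\alpha/(1-\gamma))$.*

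**Remark 5.7.** The thinnest funnel in Theorem 5.5 has measure $e^{-\Theta(1/\alpha)}$. Such concentration is necessary. By inequality (5) below, constant loss with $c=O(\alpha)$ forces $\mathrm{KL}(\pi(\cdot|s)\|\mu)=\Omega(1/\alpha)$ at some state.

## 6. Other Rules for Adaptive Entropy Scaling

Lemma 5.3 exploits the sensitivity of the cosine to additive constants. We now consider rules without this weakness.

### 6.1 The Loss of a Shift-Invariant Rule

Fix $\alpha$ and a set $A$ of $N$ actions. A *local rule* is a function $\lambda:\mathbb R^A\times\mathbb R^A\to[0,1]$, independent of $\gamma$, that is unchanged when a constant is added to either argument. For a plain landscape $q$ and a soft landscape $q'$, write
$$q_w=(1-w)q+wq',\qquad \nu=\mathcal B(q_{\lambda(q,q')}).$$
A fixed point of the rule plays $\nu$ at every state, with $q$ and $q'$ its own critics there. Let $\mathcal L(\gamma)$ be the supremum of the loss over all MDPs with action set $A$ and all such fixed points. Define
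$$\rho(w)=\sup_{q,q'}\Big[\max_aq_w(a)-\mathbb E_\nu q_w+w\alpha\,\mathrm{KL}(\nu\|\mu)\Big],\qquad \rho^*=\inf_{w\in[0,1]}\rho(w).$$
Thus $\rho^*$ measures how far the rule is from following one fixed weight.

**Theorem 6.1 (Exact Loss Rate).** *For every local rule, $(1-\gamma)\mathcal L(\gamma)\le\rho^*$ for all $\gamma$, and*
$$\lim_{\gamma\to1}(1-\gamma)\mathcal L(\gamma)=\rho^*\in[0,\infty].$$

**Corollary 6.2 (One Critic Must Dominate).** *Let $N\ge3$ and let the rule take values in $\{0,1\}$. Then $\mathcal L(\gamma)=O(1/(1-\gamma))$ if and only if*
$$\sup_{q,q'}\big(\max q-\mathbb E_\nu q\big)<\infty\qquad\text{or}\qquad\sup_{q,q'}\big(\max q'-\mathbb E_\nu q'\big)<\infty.$$
*Both conditions fail for the rule that uses the soft critic exactly when the Pearson correlation of $q$ and $q'$ under $\mu$ exceeds a fixed threshold in $(-1,1)$.*

### 6.2 Two Safe Alternatives

The first alternative gives the plain critic a veto: use the soft critic only when $\mathbb E_{\mathcal B(q')}q\ge\max q-\tau$. By (1), $\rho(0)\le\max(\tau,\alpha\log N)$. The loss is therefore at most $\max(\tau,\alpha\log N)/(1-\gamma)$.

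The second changes what the test controls. In SAC-AdaEnt, the verdict at $s$ decides whether the actor at $s$ counts *all future* entropy. It could instead set a weight $w(s)$ on the debt incurred *at $s$*, shared by every earlier state. Proposition 3.1 then bounds the loss of every fixed point by $c/(1-\gamma)$, whatever the test.

## 7. Conclusion

Choosing between a soft and a plain critic state by state forfeits a guarantee that each has alone. In the exact setting, the worst-case bound grows by a factor of order $1/(1-\gamma)$ for finite action sets. For continuous actions the factor is unbounded once $\gamma\ge\gamma_c$. A linear-in-horizon guarantee returns when all states answer to a common objective. Whether similar amplification occurs with Gaussian actors on physical control tasks remains open.

## A. Details on the Toy Example

### A.1 Calculation of the Loss

By the choice of $b$, every gate and lure plays action 1 with probability $\delta$. At $G_i$, the other actions have plain value $\gamma V(L_{i-1})-\gamma K(L_{i-1})+b$. Hence
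$$V(G_i)=\gamma V(L_{i-1})+(1-\delta)\big(b-\gamma K(L_{i-1})\big),\qquad V(L_i)=\gamma V(G_i)+(1-\delta)b.$$
We also have $V(Y)\le0$, and $K(L_i)\ge(1-\delta)\gamma K(Y)$ for all $i\ge0$. It follows that
$$-V(G_1)\ge I,\qquad -V(G_i)\ge-\gamma^2V(G_{i-1})+I\quad(i\ge2).$$
Always playing action 1 earns zero, so $V^*\ge0$. This proves (2).

### A.2 The Cosine Test

Assume $I>0$ and put $v=\gamma V(G_i)$. The plain values at $L_i$ are $v$ and $v+b$. The soft values are
$$v+\gamma(h-K(G_i))\qquad\text{and}\qquad v+b+\gamma(h-K(Y)).$$
The second exceeds $v+b$ because $K(Y)<h$.

For the first, note that $G_i$ moves to $Z$ with probability $1-\delta$ and that discrete entropy is nonnegative. So $h-K(G_i)\ge(1-\delta)\gamma h$. Since $I>0$ gives $(1-\delta)\gamma^2h>b$, the first soft value also exceeds $v+b$.

The state $Y$ is neutral, so Lemma 5.3 applies. At every state the plain critic has oscillation at most $\max(h+b,R)$, and $0\le Q_{\rm soft}-Q_{\rm plain}\le h$. We may therefore take $W=2h+b+R$.

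## B. Full Proofs

Multiplying $r$ and $\alpha$ by the same positive number preserves all policies and cosines, and scales $c$ and all losses. Constructions at $\alpha=1$ therefore transfer to every temperature.

### B.1 Proof of Proposition 3.1

Put $U=V-K_w$ and $q=(r+\gamma PU)(s,\cdot)$, so that $\pi(\cdot|s)=\mathcal B(q)$. By (1) and the monotonicity of $m$,
$$U(s)=\mathbb E_\pi q-w(s)k(s)\ge m(q)\ge V^*(s)-c-\gamma\max(V^*-U).$$
Thus $\max(V^*-U)\le c/(1-\gamma)$. The claim follows from $V\ge U$. ∎

### B.2 Proof of Lemma 5.2

Choose $\delta>0$, and then $t_0$, so that
$$\delta+\frac{2\delta}{(1-\gamma)^2}\le1-\sqrt\theta,\qquad e^{-(\theta^{-1/2}-1)t_0}\le\delta,\qquad(\sqrt\theta-\theta)t_0\ge\log2.$$
We prove the three conclusions by induction, together with the bound $\ell(F_i)\le2\delta g_i/(1-\gamma)^2$. All four hold at $i=0$.

*The gate.* Up to a common constant, the soft critic is at most $-\gamma D_{i-1}$ on the zero-reward actions. It equals $-g_i$ on the others, which have $\mu$-measure at least $1/2$. By (3), the zero-reward actions have probability at most
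$$e^{g_i-\eta_i-\gamma D_{i-1}}\le e^{-(1/\theta-1)g_i}\le\delta.$$
Now $\ell(G_i)$ is an average of $g_i$ and $\gamma\ell(F_{i-1})$, and the latter lies in $[0,g_i]$ by induction. Hence $(1-\delta)g_i\le\ell(G_i)\le g_i$.

*The funnel.* On the set of measure $e^{-u_i}$, the plain critic is higher than elsewhere by
$$\eta_i+\gamma\big(\ell(G_{i-1})-\ell(F_{i-1})\big)\ge\sqrt\theta(\eta_i+\gamma g_{i-1})\ge u_i/\sqrt\theta.$$
The remaining actions thus have probability at most $e^{u_i-u_i/\sqrt\theta}\le\delta$. Computing the KL divergence on these two sets gives $k(F_i)\ge(1-\delta)u_i-\log2$. Since $1-\delta\ge\sqrt\theta$,
$$K(F_i)\ge(1-\delta)(u_i+\gamma D_{i-1})-\log2\ge\theta(u_i+\gamma D_{i-1})\ge D_i.$$

Every reward at levels up to $i$ is at least $-2g_i$. Therefore
$$\ell(F_i)\le\gamma\ell(F_{i-1})+\frac{2\delta g_i}{1-\gamma}\le\frac{2\delta g_i}{(1-\gamma)^2}.$$
Subtracting this from $\ell(G_i)\ge(1-\delta)g_i$ gives $\ell(G_i)-\ell(F_i)\ge\sqrt\theta\,g_i$. ∎

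### B.3 Proof of Lemma 5.3

By telescoping, shaping adds $\Psi(s)$ to every state value and action value at $s$, for every policy. This proves the invariance claims and shows that the labelled policy is unchanged.

Choose $C>1$ with $((C-1)/(C+1))^2>\epsilon$, and define $\Psi$ as follows.

- At a non-neutral plain state, let $-\Psi(s)$ be the separating number. The shaped critics of $\pi$ have strictly opposite signs, so every sampled cosine is negative.
- At every other state, let $\Psi(s)=CW-V(s)$. Both shaped critics take values in $[(C-1)W,(C+1)W]$, so every sampled cosine exceeds $\epsilon$.

At a neutral state, both verdicts give the same policy.

From the first iteration onward, the iterates agree with $\pi$ at absorbing states. Suppose they agree with $\pi$ at all states earlier than a non-absorbing state $s$. The critics at $s$ are then those of $\pi$, so all later iterates agree with $\pi$ at $s$. Induction proves convergence.

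The shaped plain critic $Q'$ and value $V'$ of $\pi$ are bounded in absolute value by $(C+1)W$. Since $r'=Q'-\gamma PV'$, we may take $C_\epsilon=2(C+1)$. ∎

### B.4 Proof of Theorem 5.4

**(a)** Put $\sigma=\ell+K$, and let $\bar\ell,\bar\sigma,\bar K$ denote maxima over states. Fix $s$, write $\lambda=\lambda(s)$, and let $K'=\mathbb E_{a\sim\pi}PK(s,a)$. The policy at $s$ is $\mathcal B(q)$, where
$$q=Q_{\rm plain}-\lambda\gamma PK=Q^*-\gamma P(\ell+\lambda K).$$
By (1), $m(q)=V(s)-\lambda\gamma K'-k(s)$. By monotonicity, $m(q)\ge V^*(s)-c-\gamma\max(\ell+\lambda K)$. Hence
$$\ell(s)+k(s)+\lambda\gamma K'\le c+\gamma\max(\ell+\lambda K).$$

Dropping nonnegative terms on the left gives $\ell(s)\le c+\gamma\bar\sigma$. Alternatively, add $(1-\lambda)\gamma K'\le(1-\lambda)\gamma\bar K$, which turns the left side into $\sigma(s)$. Using $\max(\ell+\lambda K)\le\bar\ell+\lambda\bar K$, we obtain, for every $\gamma$,
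$$\bar\ell\le c+\gamma\bar\sigma,\qquad\bar\sigma\le c+\gamma\bar\ell+\gamma\bar K.\tag{4}$$

Since $\bar K\le\bar\sigma$, the second inequality gives $(1-\gamma)\bar\sigma\le c+\gamma\bar\ell$. Substituting into the first gives $(1-\gamma-\gamma^2)\bar\ell\le c$, which proves (a). We also record the following consequence of (4):
$$(1-\gamma^2)\bar\ell\le(1+\gamma)c+\gamma^2\bar K.\tag{5}$$

**(b)** Fix $n$ and $\theta\in[1/2,1)$. Set $\eta_i=t$, and define $g_i,u_i,D_i$ by equality in (3). These sequences are proportional to $t$ and, by induction, nondecreasing in $i$. Since $g_i,u_i\ge\theta t$ for $i\ge1$, Lemma 5.2 applies for large $t$. It gives
$$\frac{\operatorname{Loss}}{c}\ge\frac{\sqrt\theta\,g_n}{t+\log2}.$$

Stretching the action interval leaves $V$, $K$ and $c$ unchanged and sends $h$ to infinity. For a long enough interval, every soft value exceeds every plain value. Lemma 5.3 then makes the labelled policy the limit of SAC-AdaEnt.

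Let $t\to\infty$ and then $\theta\to1$. The supremum is at least $x_n$, the value of $g_n/t$ at $\theta=1$. At $\theta=1$ and for $i\ge1$,
$$g_{i+1}=t+\gamma(t+\gamma g_{i-1}+\gamma D_{i-1})=t+\gamma g_i+\gamma^2g_{i-1}.$$
So $x_0=0$, $x_1=1$ and $x_{i+1}=1+\gamma x_i+\gamma^2x_{i-1}$.

This sequence is nondecreasing, and a finite limit $x$ must satisfy $(1-\gamma-\gamma^2)x=1$. For $\gamma\ge\gamma_c$, the limit is therefore infinite. For $\gamma<\gamma_c$, it is at least $1/(1-\gamma-\gamma^2)$, which matches (a). ∎

### B.5 Proof of Theorem 5.5

*Parameters.* Let $\varphi=1/\gamma_c$, so that $1+1/\varphi=\varphi$. Choose $\theta<1$ with
$$\theta^2\ge\varphi/2,\qquad\sqrt\theta\ge1-\zeta,\qquad\beta:=\theta^2\gamma\varphi>1.$$
Take $t_0$ from Lemma 5.2 and put $t=\varphi t_0/(\theta\gamma)$. Use the pump on $A=[0,1]$, for which $h=0$, with
$$D_i=t\beta^{i-1},\quad g_i=D_i/\varphi\quad(i\ge1),$$
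$$\eta_1=t/\theta^2,\quad u_1=t/\theta,\qquad\eta_i=0,\quad u_i=\theta\gamma g_{i-1}\quad(i\ge2).$$

The side conditions of Lemma 5.2 hold by the choice of $t$ and $\theta$, and (3) is immediate for $i=1$. For $i\ge2$, we have $g_i=\theta^2\gamma D_{i-1}$ and
$$\theta(u_i+\gamma D_{i-1})\ge\theta^2\gamma(1/\varphi+1)D_{i-1}=D_i.$$
So the lemma applies.

Take $n$ large enough that $g_n\ge\eta_1$, and start at $G_n$. At least a fraction $p=e^{-\eta_1}/2$ of the actions is optimal at every state. Every nonzero reward leads to $Z$, so $J^+=0$ and $J^-=-g_n$. The lemma gives $J^+-J\ge(1-\zeta)g_n$.

*Separation.* The funnel $F_1$ is neutral. At $F_{j+1}$ with $j\ge1$, the smaller plain value is $-\gamma\ell(G_j)$. The soft values are
$$-\gamma(\ell+K)(F_j)\qquad\text{and}\qquad-\gamma(\ell+K)(G_j).$$
The first is below $-\gamma\ell(G_j)$, because $K(F_j)\ge D_j>g_j\ge\ell(G_j)$.

The second is below $-\gamma\ell(G_j)$ provided $K(G_j)>0$. This holds because the soft critic at $G_j$ is not constant. For $j=1$, its values are $0$ and $-g_1$. For $j\ge2$, one value is $-g_j$ and the other is at most $-\gamma D_{j-1}<-g_j$. So Lemma 5.3 applies.

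*Normalization.* All plain values lie in $[-g_n,0]$. At a funnel, the policy density is therefore at most $e^{g_n}$, so $k\le g_n$. At a gate, the density is at most $1/p$, so $k\le\eta_1+\log2\le2g_n$. We may thus take $W=3g_n/(1-\gamma)$. The shaped rewards are bounded by $C'g_n$, where $C'=3C_\epsilon/(1-\gamma)$.

Given $\alpha$, take the largest $n$ with $\alpha C'g_n\le1$, and multiply all rewards by $\alpha$. For small $\alpha$, we have $g_n\ge\eta_1$ and $n=O(\log(1/\alpha))$. Maximality gives $\alpha g_n>1/(\beta C')$. The theorem follows with $\kappa=(1-\zeta)/(\beta C')$. ∎

### B.6 Proof of Theorem 5.6

For the upper bound, substitute $c\le\alpha\log N$ and $\bar K\le\alpha\log N/(1-\gamma)$ into (5).

For the lower bound, use the toy example with $n$ so large that $\gamma^{2n}\le\delta$. Here $K(Y)=k_R/(1-\gamma)$, where $k_R>0$ is independent of $\gamma$ and tends to $\log N$ as $R\to\infty$.

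Fix $\delta$ and $R$. For $\gamma$ close to 1, we have $I>0$ and $b+R\le h$. By Appendix A, SAC-AdaEnt converges on a shaped MDP with rewards bounded by $3C_\epsilon h$. By (2),
$$\liminf_{\gamma\to1}\,(1-\gamma)(1-\gamma^2)\operatorname{Loss}\ge(1-\delta)^3k_R.$$
Now let $\delta\to0$ and $R\to\infty$ sufficiently slowly as $\gamma\to1$. ∎

### B.7 Proof of Theorem 6.1

*Upper bound.* Fix $w\in[0,1]$ and a fixed point, and put $U=V-wK$. At each state, $q_w$ equals $r+\gamma PU$ up to a constant. Hence
$$U(s)=\mathbb E_\pi(r+\gamma PU)-wk(s)\ge\max_a(r+\gamma PU)-\rho(w)\ge V^*(s)-\gamma\max(V^*-U)-\rho(w).$$
Thus $V\ge U\ge V^*-\rho(w)/(1-\gamma)$.

*Lower bound, step 1: two moves.* A *move* is a triple $(q,q',a)$ with $a\in A$. For a move, put
$$e=q-q',\qquad f=q(a)-\mathbb E_\nu q,\qquad d=\alpha\,\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu e-e(a).$$
Then $\rho(w)$ is the supremum of $f+wd$ over all moves.

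Fix a real number $\rho_0<\rho^*$. Let $O_+$ be the set of $w\in\mathbb R$ for which some move has $d>0$ and $f+wd>\rho_0$. Define $O_-$ in the same way with $d\le0$. Both sets are open, and together they cover $[0,1]$.

Let $\chi$ be the indicator of action 1, and let $M>0$. Each of the following moves has $\nu(1)\ge1/N$.

- The move $(M\chi,0,2)$ has $d>0$, and $f+wd\ge(w-1)M/N$ for $w>1$.
- The move $(0,M\chi,2)$ has $f=0$ and $d\le\alpha\log N-M/N$.

Letting $M\to\infty$ shows that $(1,\infty)\subset O_+$ and $(-\infty,0)\subset O_-$. Since $\mathbb R$ is connected, the two sets share a point $w_0$. We obtain two moves with
$$d_+>0\ge d_-,\qquad f_\pm+w_0d_\pm>\rho_0.$$

*Step 2: chaining the moves.* Let $C$ be the largest of $d_+$, $|d_-|$ and the oscillations of $e_+$ and $e_-$. Use the absorbing states $Z$ and $Y$ of Section 4, with any fixed $R>0$. Their policies do not depend on the rule. Take $\gamma\ge1/2$ so close to 1 that
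$$5C(1-\gamma)\le d_+,\qquad K(Y)\ge8C.$$
A random transition to $Z$ or $Y$ can then have any expected debt in $[0,8C]$.

At a new state $s_0$, let every action earn zero and make the same such transition, with expected debt $4C/\gamma$. The policy there is uniform, so $K(s_0)=4C$.

Suppose $s_{i-1}$ has been built, with $K(s_{i-1})\in[2C,5C]$. Select the plus move if $K(s_{i-1})\le4C$, and the minus move otherwise. Write the selected move as $(q,q',a)$, and define $s_i$ as follows.

- Action $a$ earns zero and leads to $s_{i-1}$.
- Each action $a'\ne a$ leads to $Z$ or $Y$, with expected debt $K(s_{i-1})+(e(a')-e(a))/\gamma\in[0,7C]$. Its reward is chosen so that $Q_{\rm plain}(s_i,\cdot)-q$ is constant.

Then $Q_{\rm soft}(s_i,\cdot)-q'$ is also constant, so the rule plays $\nu$. Consequently,
$$V(s_i)=\gamma V(s_{i-1})-f,\qquad K(s_i)=\gamma K(s_{i-1})+d.$$
A plus move raises the debt by an amount in $[0,C]$, and a minus move lowers it by an amount in $[0,2C]$. So $K(s_i)\in[2C,5C]$, and the construction continues.

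The quantity $y_i=-V(s_i)+w_0K(s_i)$ satisfies $y_i\ge\gamma y_{i-1}+\rho_0$. Every state has a zero-reward action, so $V^*\ge0$. Taking arbitrarily long chains gives
$$\mathcal L(\gamma)\ge\frac{\rho_0}{1-\gamma}-5C|w_0|.$$
Neither $C$ nor $w_0$ depends on $\gamma$. Let $\gamma\to1$ and then $\rho_0\uparrow\rho^*$. ∎

### B.8 Proof of Corollary 6.2

Fix $w\in(0,1)$ and put $z=2/\min(w,1-w)$. Consider
$$q=M(1,-z,0,\dots,0),\qquad q'=M(-z,1,0,\dots,0).$$
Then $q_w$ is at most $-M$ on actions 1 and 2, and it is zero elsewhere. Whichever critic is used, one of these two actions has probability at least $1/N$. Hence $\rho(w)\ge M/N$ for every $M>0$, so $\rho(w)=\infty$.

It follows that $\rho^*=\min(\rho(0),\rho(1))$. The KL term in $\rho(1)$ lies in $[0,\alpha\log N]$, so Theorem 6.1 gives the equivalence.

For the correlation rule, take
$$q=M(1,0,-z,\dots,-z),\qquad q'=M(0,1,-z,\dots,-z).$$
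Their correlation is independent of $M$ and tends to 1 as $z\to\infty$. For large fixed $z$, the rule uses the soft critic, and its regret in $q$ is at least $M/N$. For $q=M\chi$ and $q'=-q$, it uses the plain critic, and its regret in $q'$ is at least $M/N$. Both suprema are therefore infinite. ∎
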